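# The critical projection radius of temporal-difference learning on M/G/1 queues

Claude

*Autonomous unpublished manuscript*

**Abstract** Temporal-difference learning with a constant step-size γ and polynomially growing features is studied on an M/G/1 queue. The available mean-square bounds for this model project the iterates onto a bounded set. This paper determines how large that set may be. For features of degree p, the answer is a sharp transition at the radius exp(r_*N), where N is an explicit multiple of γ^{-1/(2p)} and r_* is given by a one-dimensional variational formula. Below the transition the asymptotic mean-square error is linear in γ, with a leading constant independent of the radius. Above it the error diverges as γ → 0, at an exponential rate that is computed exactly. The tail exponent of the error is also determined, with or without projection. Without projection, every positive moment diverges for every step-size.

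**Keywords** Temporal-difference learning · Stochastic approximation · Projection · Queues · Large deviations

## 1. Introduction

This paper concerns the role of projection in temporal-difference learning with linear function approximation (Sutton, 1988; Tsitsiklis & Van Roy, 1997). On a queue, the natural features are polynomials in the queue length. They are unbounded, so any fixed step-size is occasionally too large for the state being visited.

Tadić (2006) bounded the asymptotic mean-square error of the projected algorithm by a multiple of the step-size, and applied the bound to M/G/1 queues with such features. His constant is quadratic in the size of the projection set, and he suspected it to be conservative. He also defended the projection on the ground that a computer confines the iterates to a bounded range anyway. That range is enormous, which raises a question: *how large can the projection set be before it stops protecting the algorithm?*

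The question is answered here in every dimension, for every trace parameter, and for every service distribution with an exponential moment. Even a radius exponentially large in γ^{-1/(2p)} leaves the leading term of the error unchanged, provided that the exponent is below a critical value. Beyond that value the error is exponentially large. The critical value depends only on the queue and on the degree of the features. To the best of our knowledge, neither the transition nor its location was known.

Section 2 states the results and compares them with earlier work. Section 3 studies a single busy period, and Section 4 proves the theorems. The M/M/1 queue is treated in Section 5, and examples are given in Section 6.

## 2. Main results

The queue length at departure epochs satisfies

$$X_0=0,\qquad X_{n+1}=(X_n-1)^++\zeta_{n+1},$$

where the $\zeta_n$ are independent copies of $\zeta$, the number of Poisson arrivals during one service. Service times are positive, so $a_k=\mathcal P(\zeta=k)>0$ for all $k\ge0$. The algorithm is

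$$\theta_{n+1}=P_R(\theta_n+\gamma d_{n+1}e_{n+1}),\tag{1}$$

$$d_{n+1}=c(X_n)+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n),\qquad e_{n+1}=\beta e_n+\phi(X_n).\tag{2}$$

Here $\gamma>0$, $\alpha\in(0,1)$, $\lambda\in[0,1]$, $\beta=\alpha\lambda$ and $e_0=0$. The vector $\theta_0\in\mathbb R^d$ is fixed. The map $P_R$ is the Euclidean projection onto $\{\|\theta\|\le R\}$, and $R=\infty$ means no projection.

The assumptions are as follows.

**A1.** *$E\zeta<1$, and $E\exp(s\zeta)<\infty$ for some $s>0$.*

**A2.** *There are $p,\kappa>0$ and a unit vector $v$ such that $x^{-p}\phi(x)\to\kappa v$ as $x\to\infty$. The cost $c$ grows at most polynomially.*

**A3.** *$\pi(\phi\phi^T)$ is positive definite, where $\pi$ is the invariant law of the queue.*

**A4.** *For some $K$ and all large $x$,*
$$|c(x+1)-c(x)|\ge x^{-K},\qquad|\phi(x)^T(\phi(x+1)-\phi(x))|\ge x^{-K}.$$

A1 says that the queue is stable and the service time has an exponential moment, as in Tadić (2006, Section 6.1). A2–A4 hold for any nonconstant polynomial cost and any linearly independent polynomial features of maximal degree $p\ge1$. A4 is used only for lower bounds. Some such condition is needed, since the iterates never move if $c=0$ and $\theta_0=0$.

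Let $P$ be the transition kernel of the queue, and put

$$A_*=\sum_{i\ge0}\beta^i\pi\big(\phi\,(\alpha P^{i+1}\phi-P^i\phi)^T\big),\qquad b_*=\sum_{i\ge0}\beta^i\pi(\phi\,P^ic),\qquad\theta_*=-A_*^{-1}b_*.$$

By Tsitsiklis and Van Roy (1997), or Tadić (2006, Eq. (21)), there is $\eta>0$ such that

$$\theta^TA_*\theta\le-\eta\|\theta\|^2\quad\text{for all }\theta.\tag{3}$$

It is always assumed that $R\ge\max\{\|\theta_0\|,\|\theta_*\|\}$. Let

$$A_{n+1}=e_{n+1}(\alpha\phi(X_{n+1})-\phi(X_n))^T,\qquad\xi_{n+1}=A_{n+1}\theta_*+e_{n+1}c(X_n),$$

$$\Gamma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k=1}^n\xi_k\Big),\qquad\Sigma=\int_0^\infty\exp(tA_*)\,\Gamma\exp(tA_*^T)\,dt.$$

The limit exists by Lemma 1 below.

The relevant scale of the queue length is

$$N=\Big(\frac{\gamma\kappa^2(1-\alpha)}{1-\beta}\Big)^{-1/(2p)}.$$

At queue length $yN$, an update multiplies the $v$-component of the parameter by approximately $1-y^{2p}$. Accordingly, let

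$$g(y)=\log\max\{1,\,y^{2p}-1\},\qquad y_0=2^{1/(2p)},$$

so that $g(y)>0$ exactly when $y>y_0$. Let $\Lambda(s)=\log E\exp(s(\zeta-1))$. For $z\ge0$, let $w(z)$ be the length of the interval $\{s:\Lambda(s)\le-z\}$. Define

$$S(q)=\int_0^\infty w(qg(y))\,dy,\qquad J(u)=\inf_{q>0}\{qu+S(q)\},\qquad r_*=\inf_{0<q<2}\frac{S(q)}{2-q}.\tag{4}$$

Thus $S(q)$ is the area of the bounded planar region $\{(y,s):y\ge0,\ \Lambda(s)+qg(y)\le0\}$. Finally, let

$$\mathcal E(\gamma,R)=\limsup_{n\to\infty}E\|\theta_n-\theta_*\|^2.$$

**Theorem 1.** *Let A1–A4 hold. Let $\gamma\to0$, with $R=R_\gamma$ satisfying $N^{-1}\log R\to r\in(0,\infty)$.*

*(i) If $r<r_*$, then $\mathcal E(\gamma,R)=\gamma\operatorname{tr}\Sigma+o(\gamma)$.*

*(ii) If $r>r_*$, then $N^{-1}\log\mathcal E(\gamma,R)\to2r-J(r)>0$.*

**Theorem 2.** *Let A1–A4 hold. Let $\gamma\to0$ and $N^{-1}\log R\to r\in(0,\infty]$, where $R=\infty$ is allowed. Then, for $0<u<r$,*

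$$\frac1N\log\limsup_{n\to\infty}\mathcal P\big(\|\theta_n-\theta_*\|\ge\exp(uN)\big)\to-J(u).$$

**Theorem 3.** *Let A1–A4 hold and fix any $\gamma>0$. There is $C_\gamma<\infty$ such that*

$$\mathcal E(\gamma,R)\ge R^{\,2-C_\gamma/\log\log R}$$

*for all large finite $R$. If $R=\infty$, then $E\|\theta_n\|^m\to\infty$ for every $m>0$.*

A bound of order $R^2\gamma$ tends to zero only if $R=o(\gamma^{-1/2})$. Theorem 1 shows that it can overestimate the error by an exponentially large factor. Theorem 3 shows that the exponent 2 nevertheless cannot be lowered in a bound valid for all radii. The matrix $\Sigma$ is the classical covariance of stochastic approximation (Benveniste, Métivier, & Priouret, 1990). What is new in Theorem 1(i) is the range of radii over which it describes the error.

Existing results without projection do not cover this model. Srikant and Ying (2019) and Lee and Orabona (2026) use bounded features, and Agrawal, Maguluri, and Zubeldia (2026) use a finite Markov chain. Durmus et al. (2021) allow unbounded features, but need a super-Lyapunov drift condition that queues of this kind do not satisfy.

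The closest negative result is due to Borkar et al. (2021). They construct a scalar recursion with decreasing steps, driven by an M/M/1 queue, whose second moment diverges. The idea that long excursions of a queue can destroy moments comes from their example, in which the coefficient has the destabilizing sign when the queue is long. Here the sign is stabilizing, and the growth is caused by overshoot. Haque and Maguluri (2024) use the same example to argue that projection is necessary, and prove finite-time bounds for a fixed ball. Neither work locates a critical radius or gives matching exponents.

Large deviations of additive functionals of a busy period, and the curved paths that produce them, were studied by Duffy and Meyn (2014) and Bazhba et al. (2025). Lemma 7 is a calculation of that type. The additional tasks here are to reduce a projected matrix recursion to such a functional, to control it over an infinite horizon, and to exclude cancellation in the lower bound.

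## 3. Preliminary results

A1–A3 are assumed from now on. The letters $C,K$ denote constants that may change from line to line and do not depend on $\gamma,R,n$. Similarly, $\varepsilon_\gamma$ denotes a deterministic quantity tending to zero with $\gamma$. Let $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and

$$\vartheta_n=\theta_n-\theta_*,\qquad\vartheta_n'=\vartheta_{n-1}+\gamma(A_n\vartheta_{n-1}+\xi_n),\qquad V_n=\log^+(\|\vartheta_n\|/D),$$

where $D=\max\{1,\|\theta_0-\theta_*\|\}$. Since the ball is convex and contains $\theta_*$ and $\theta_{n-1}$,

$$\|\vartheta_n\|\le\|\vartheta_n'\|,\qquad\max\{\|\vartheta_n-\vartheta_{n-1}\|,\|\vartheta_n-\vartheta'_n\|\}\le\|\vartheta_n'-\vartheta_{n-1}\|.\tag{5}$$

The queue decreases by at most one per step, so $X_{n-j}\le X_n+j$. Hence there is a constant $C_0$ with

$$\|e_n\|+\|e_{n+1}\|\le C_0(1+X_n)^p.\tag{6}$$

A *restarted process* is one with $X_0=0$, any initial trace of norm at most $C_0$, and any initial parameter in the ball. By (6), the algorithm is a restarted process from each time at which the queue is empty. The constant $D$ is not changed on restarting, and (6) continues to hold with a larger constant.

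The function $\Lambda$ is lower semicontinuous and strictly convex on its domain. It tends to infinity at both ends, and $\Lambda'(0)<0$. It therefore has a unique minimizer $s_0>0$, and $\Lambda_*=-\Lambda(s_0)>0$.

A *cycle* lasts until $\tau=\min\{n\ge1:X_n=0\}$ and has height $H=\max_{n\le\tau}X_n$. From time 1, the process $\exp(s_0X_n+\Lambda_*n)$ stopped at $\tau$ is a martingale. Together with the bound on downward steps, this gives

$$E\exp(\Lambda_*\tau)<\infty,\quad\mathcal P(H>x)\le Ce^{-s_0x},\quad H\le\tau,\quad\sum_{n<\tau}|X_{n+1}-X_n|\le2\tau.\tag{7}$$

The function $J$ is finite, concave and nondecreasing on $[0,\infty)$, and $J(0)\ge y_0w(0)>0$. By (4), $J(r_*)\ge2r_*$. Concavity and (4) then give

$$J(r)>2r\ \text{ for }r<r_*,\qquad J(r)<2r\ \text{ for }r>r_*.\tag{8}$$

A *gauge* is a function of the form

$$\psi(t)=b\min\{Qt,\ NJ(t/N),\ QN\},\qquad t\ge0,$$

with $b\in(0,1)$ and $Q>0$ independent of $\gamma$. Gauges are concave, nondecreasing and zero at the origin, hence subadditive. If $\psi$ is a gauge, so is $(1+\varepsilon)\psi$ for small $\varepsilon>0$. This leaves room for Hölder's inequality.

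*Outline of the results of Section 3.* Lemma 1 is the usual Poisson-equation decomposition. Lemmas 2 and 3 bound the growth during a cycle by an additive functional of the queue. Lemma 4 is the main estimate, and shows where the area $S(q)$ comes from.

**Lemma 1.** *There are adapted sequences $\hat A_n,\hat\xi_n$ and martingale differences $M_n,\mu_n$, bounded in $L^k$ for every finite $k$, such that*

$$A_n-A_*=M_n+\hat A_{n-1}-\hat A_n,\qquad\xi_n=\mu_n+\hat\xi_{n-1}-\hat\xi_n.$$

*The limit $\Gamma$ exists, and $E\mu_n\mu_n^T\to\Gamma$.*

**Proof:** For $0<s\le s_0$, the kernel $P$ multiplies $e^{sx}$ by $e^{\Lambda(s)}<1$ at every $x\ge1$. The geometric ergodic theorem (Meyn & Tweedie, 1993, Chapter 16) gives $C_s<\infty$ and $\rho_s\in(\beta,1)$ such that

$$|P^nf(x)-\pi(f)|\le C_s\rho_s^ne^{sx}\quad\text{whenever }|f(x)|\le e^{sx}\text{ for all }x.\tag{9}$$

Let $F_{n+1}=e_{n+1}f(X_n,X_{n+1})$, where $f$ is scalar and polynomially bounded. Put $\tilde f(x)=\sum_{x'}P(x,x')f(x,x')$. Then

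$$E(F_{n+j+1}\mid\mathcal F_n)=\beta^{j+1}e_nP^j\tilde f(X_n)+\sum_{i=0}^j\beta^iP^{j-i}(\phi P^i\tilde f)(X_n).$$

By (6) and (9), this differs from $F_*=\sum_i\beta^i\pi(\phi P^i\tilde f)$ by at most $C_s(j+1)\rho_s^je^{sX_n}$, after enlarging $C_s$. Therefore

$$\hat F_n=\sum_{j\ge1}E(F_{n+j}-F_*\mid\mathcal F_n)=f_0(X_n)e_n+f_1(X_n),$$

where $f_0,f_1$ are $O(e^{sx})$ for every $s>0$. The sequence $F_n-F_*+\hat F_n-\hat F_{n-1}$ is a martingale difference. All moments are bounded because $\sup_nE\exp(s_0X_n)<\infty$.

Apply this to the columns of $A_n$, and to $\xi_n$, for which $F_*=A_*\theta_*+b_*=0$. Expanding the traces expresses $E\mu_n\mu_n^T$ as a geometrically dominated series whose terms converge by (9). The decomposition of $\xi_n$ identifies the limit with $\Gamma$. □

**Lemma 2.** *Fix $\bar y<\infty$ and put $z_n=(X_n/N)^p$. For every restarted process with $X_0,\dots,X_{n+1}\le\bar yN$,*

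$$\Big\|\frac{e_{n+1}}{N^p}-\frac{\kappa z_n}{1-\beta}v\Big\|+\|\gamma A_{n+1}+z_n^2vv^T\|\le\varepsilon_\gamma\Big(1+\sum_{j=0}^n\beta^j|X_{n+1-j}-X_{n-j}|\Big).$$

**Proof:** By A2, $N^{-p}\phi(x)-\kappa(x/N)^pv\to0$ uniformly for $x\le\bar yN$. Set $z_i=0$ for $i\le0$. The first norm is then at most

$$\varepsilon_\gamma+\kappa\sum_{j\ge1}\beta^j|z_{n-j}-z_n|\le\varepsilon_\gamma+\frac{\kappa}{1-\beta}\sum_{j=1}^n\beta^j|z_{n+1-j}-z_{n-j}|.$$

Likewise, $N^{-p}(\alpha\phi(X_{n+1})-\phi(X_n))$ is within $\varepsilon_\gamma+\kappa|z_{n+1}-z_n|$ of $-\kappa(1-\alpha)z_nv$. All these vectors are bounded. Uniform continuity of $y^p$ on $[0,\bar y]$, applied to unit steps of the queue, gives $|z_{i+1}-z_i|\le\varepsilon_\gamma|X_{i+1}-X_i|$. Multiplying the two approximations and using the definition of $N$ completes the proof. □

Define the *growth* of a cycle by

$$G=\sup_{\|e_0\|\le C_0}\Big\{\sum_{n=1}^\tau\log^+\|I+\gamma A_n\|+\log\Big(1+\gamma\sum_{n=1}^\tau\|\xi_n\|\Big)\Big\}.$$

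It depends only on the path of the queue during the cycle, so the growths of successive cycles are i.i.d.

**Lemma 3.** *For every restarted process, $V_n\le V_0+G$ for $n\le\tau$. If $\gamma\le1$, then $G\le C\tau^2$. For fixed $\bar y$,*

$$G\le\sum_{n<\tau}g(X_n/N)+\varepsilon_\gamma\tau\quad\text{on }\{H\le\bar yN\}.\tag{10}$$

**Proof:** By (5),

$$\|\vartheta_n\|\le\Big(\|\vartheta_0\|+\gamma\sum_{i\le n}\|\xi_i\|\Big)\prod_{i\le n}\max\{1,\|I+\gamma A_i\|\}.$$

This proves the first assertion, because $D\ge1$. By (6) and (7), for some $K\ge1$,

$$\sum_{n=1}^\tau(\|A_n\|+\|\xi_n\|)\le C\tau^K,\tag{11}$$

which proves the second.

For (10), note that $\|I-z_n^2vv^T\|\le\exp g(X_n/N)$. By (7), the errors in Lemma 2 sum to at most $\varepsilon_\gamma\tau$ over the cycle. Finally, $\log(1+C\gamma\tau^K)\le K(C\gamma)^{1/K}\tau$. □

**Lemma 4.** *For every gauge $\psi$, $E\exp\psi(G)$ remains bounded as $\gamma\to0$.*

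**Proof:** Choose $b_1\in(b,1)$, and put $\delta=(1-b_1)\Lambda_*/4$ and $h_i=y_0(b_1/b)^i$. Take $\bar y=h_{i_0}$ with $s_0\bar y\ge Q$.

The event $\{H>\bar yN\}$ makes a bounded contribution, by (7) and $\psi\le QN$. On $\{H\le y_0N\}$, (10) gives $\psi(G)\le Q\varepsilon_\gamma\tau$, so this event also makes a bounded contribution. It remains to treat finitely many events

$$\mathcal H=\{h'N<H\le hN\},\qquad h=h_i,\quad h'=h_{i-1}=bh/b_1.$$

Put $q=\Lambda_*/g(h)$. For $0\le z\le\Lambda_*$, write $\{\Lambda\le-z\}=[s_-(z),s_+(z)]$. These intervals are the sections of a compact convex planar set, so $s_\pm$ are continuous. Define

$$\sigma_\pm(y)=b_1s_\pm(qg(y\wedge h))+(1-b_1)s_0/2,\qquad F_\pm(x)=N\int_0^{x/N}\sigma_\pm(y)\,dy.$$

The functions $\sigma_\pm$ are uniformly continuous, with values in $(0,s_+(0))$. Convexity of $\Lambda$ gives

$$\Lambda(\sigma_\pm(y))\le-b_1qg(y)-2\delta,\qquad y\le h.$$

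For each fixed value of $\zeta$, uniformly in $x\ge1$,

$$F_\pm(x+\zeta-1)-F_\pm(x)=(\zeta-1)\sigma_\pm(x/N)+o(1).$$

The left side is at most $s_+(0)\zeta$, whose exponential is integrable. Dominated convergence shows that, for small $\gamma$ and $1\le x\le hN$,

$$E\exp\big(F_\pm(x+\zeta-1)-F_\pm(x)\big)\le\exp\big(-b_1qg(x/N)-\delta\big).\tag{12}$$

We use $F_+$ until the first time $\tau'$ at which the queue exceeds $h'N$, and $F_-$ afterwards. Let

$$\log\Pi_n=b_1q\sum_{k<n}g(X_k/N)+\delta n+F_-(X_n)+(F_+-F_-)(X_{n\wedge\tau'}).$$

Stop $\Pi_n$ at $\tau$ or when the queue exceeds $hN$, whichever comes first. By (12), the stopped process is a supermartingale from time 1, and $E\Pi_1\le C$. Thus $E(\Pi_\tau;\mathcal H)\le C$.

The function $w(qg(y))$ is nonincreasing and vanishes for $y\ge h$. Hence, on $\mathcal H$,

$$(F_+-F_-)(X_{\tau'})\ge b_1N\int_0^{h'}w(qg(y))\,dy\ge b_1\frac{h'}hNS(q)=bNS(q).$$

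By (4) and (10), it follows that $\psi(G)\le bqG+bNS(q)\le\log\Pi_\tau$ on $\mathcal H$ for small $\gamma$. □

## 4. Mean-square error analysis

*Outline of the results of Section 4.* Lemma 5 extends Lemma 4 from one cycle to all times and all radii. It yields every upper bound. For the lower bounds, Lemma 6 shows that the unstable direction can be excited from any parameter value, Lemma 7 constructs a nearly optimal busy period, and Lemma 8 combines the two.

**Lemma 5.** *For every gauge $\psi$ there are $C,\gamma_0>0$ such that $E\exp\psi(V_n)\le C$ for all $\gamma<\gamma_0$, all $n$, and all $R$, including $R=\infty$.*

**Proof:** *Step 1: blocks.* Group the cycles into blocks of $k_0$ cycles. Let $T$ be the length of a block and $\bar G$ the sum of its growths. Put

$$\Xi=\sup_{\|e_0\|\le C_0}\Big\{\Big\|\sum_{n=1}^T(A_n-A_*)\Big\|+\Big\|\sum_{n=1}^T\xi_n\Big\|\Big\}.$$

We claim that $E\Xi=o(k_0)$. For $e_0=0$, both sums are $o(k_0)$ almost surely, by Lemma 1 and the martingale strong law. After division by $k_0$ they are uniformly integrable, since (11) bounds them by averages of integrable i.i.d. variables. A nonzero $e_0$ changes them by at most $C\sum_{n\ge0}\beta^n(1+X_n+X_{n+1})^K$, which has finite mean. This proves the claim.

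Fix $k_0$ with $E(\Xi-\eta T)\le-4$. Then $T$ has an exponential moment, $\Xi\le CT^K$ and $\bar G\le CT^2$. By independence and subadditivity, Lemma 4 also holds for $\bar G$.

Call a block *short* if $T^K\le\gamma^{-1/4}$, with $K$ as in (11), and *long* otherwise. The probability of a long block is smaller than every power of $\gamma$.

Consider a short block and put $U=De^{V_0}$. By (5) and (11), for small $\gamma$ we have $\|\vartheta_n\|\le2U$ and $\|\vartheta_n-\vartheta_0\|\le C\gamma T^KU$ throughout the block. Expand $\|\vartheta_n'\|^2$, sum over $n$, and replace $\vartheta_{n-1}$ by $\vartheta_0$ in the terms of first order in $\gamma$. With (3), this gives

$$\|\vartheta_T\|^2\le(1-2\gamma\eta T)\|\vartheta_0\|^2+(2\gamma\Xi+C\gamma^2T^{2K})U^2\le U^2\exp\big(2\gamma(\Xi-\eta T+1)\big).$$

Set $(Z,Y)=(\Xi-\eta T+2,\,0)$ on short blocks and $(Z,Y)=(1,\bar G)$ on long blocks. In both cases,

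$$V_T\le(V_0+\gamma Z+Y-\gamma)^+.\tag{13}$$

The vectors $(T_i,Z_i,Y_i,\bar G_i)$ belonging to successive blocks are i.i.d.

*Step 2: two random-walk maxima.* Let

$$W'=\sup_{k\ge0}\sum_{i\le k}\gamma Z_i,\qquad W''=\sup_{k\ge0}\sum_{i\le k}(Y_i-\gamma).$$

For small $\gamma$ we have $EZ\le-1$, $EZ^2\le C$ and $|\gamma Z|\le C\gamma^{3/4}$. So, for any fixed $t>0$, $E\exp(t\gamma Z)\le1$ once $\gamma$ is small enough. The maximal inequality gives $\mathcal P(W'>x)\le e^{-tx}$. Thus every fixed exponential moment of $W'$ remains bounded as $\gamma\to0$.

For small $\gamma$ we also have $EY\le\gamma/4$, and therefore

$$E\big(\exp(Y/\sqrt k);\,Y\le\sqrt k\big)\le1+\frac{\gamma}{2\sqrt k}.$$

Consequently,

$$\mathcal P\Big(\sum_{i\le k}Y_i>\gamma k\Big)\le k\,\mathcal P(CT^2>\sqrt k)+\exp(-\gamma\sqrt k/2).$$

For $k>L=\lceil(N/\gamma)^8\rceil$, the right side is at most $Ck\exp(-k^{1/4}/C)$. Summing over these $k$ shows that $W''\le\sum_{i\le L}Y_i$ outside an event of probability at most $C\exp(-N^2/C)$. Hence

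$$E\exp\psi(W'')\le\big(1+E(\exp\psi(\bar G);\text{ long})\big)^L+C\exp(QN-N^2/C).$$

By Hölder's inequality, the expectation on the right is smaller than every power of $\gamma$, whereas $L$ is polynomial in $1/\gamma$. The right side is therefore bounded. This holds for every gauge, so another application of Hölder's inequality gives

$$E\exp\psi(W'+W'')\le C.\tag{14}$$

*Step 3: deterministic times.* Let $t_k=T_1+\dots+T_k$. For the original process $V_0=0$, so (13) gives

$$V_{t_k}\le\max_{0\le j\le k}\sum_{i=j+1}^k(\gamma Z_i+Y_i-\gamma).$$

Reverse the order of the first $k$ blocks, as in Loynes (1962). This preserves $t_k$ and their joint law. For fixed $t$ the events $\{t_k=t\}$ are disjoint, so (14) yields

$$\sum_kE(\exp\psi(V_{t_k});\,t_k=t)\le E\exp\psi(W'+W'')\le C.$$

If $t_k\le n<t_{k+1}$, then $V_n\le V_{t_k}+\bar G_{k+1}$. By independence and Hölder's inequality,

$$E\exp\psi(V_n)\le C\sum_{t=0}^nE(\exp\psi(\bar G);\,T>n-t)\le C\,E(T\exp\psi(\bar G))\le C.\qquad\square$$

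A4 is assumed from now on. Lemmas 6 and 8 concern the recursion without projection. Let $a=\min\{a_0,a_1,a_2\}$ and

$$\ell_n=c(X_n)-(1-\alpha)\theta_n^T\phi(X_n).$$

A *holding step* is one with $X_{n+1}=X_n\ge1$. During such a step,

$$\theta_{n+1}=\theta_n+\gamma\ell_ne_{n+1},\qquad\ell_{n+1}=\big(1-\gamma(1-\alpha)\phi(X_n)^Te_{n+1}\big)\ell_n.\tag{15}$$

**Lemma 6.** *There are $x_0,K$ with the following property for every $\gamma>0$. Given any history ending at $x\ge x_0$ and any current parameter, there is a continuation of at most $\lceil\sqrt x\rceil+2$ steps within $\{x,x+1\}$ after which*

$$|\ell_n|\ge\gamma(1+\gamma)^{-2}x^{-K}.$$

*If holding steps follow, each multiplies $\ell_n$ by $1-(1+o(1))(x/N)^{2p}$, where $o(1)$ tends to zero uniformly as $x\to\infty$.*

**Proof:** Hold for $\lceil\sqrt x\rceil$ steps, and then consider the round trip $x\to x+1\to x$. Let $\ell,\ell',\ell''$ be the values of $\ell_n$ at its three epochs, and let $m$ be their largest modulus. It suffices to bound $m$ from below and stop at the corresponding epoch.

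Let $\theta$ be the parameter before the trip. Let $\delta,\delta'$ and $\bar e,\bar e'$ be the temporal differences and traces used in its two steps. Write $\phi=\phi(x)$ and $\Delta=\phi(x+1)-\phi(x)$. From (2),

$$\delta=\ell+\alpha\theta^T\Delta,\qquad\delta'=\ell+\ell'-(1+\alpha\gamma\bar e^T\Delta)\delta.$$

Therefore

$$\frac{\ell-\ell''}{\gamma(1-\alpha)}=(\ell+\ell')\phi^T\bar e'-B\delta,\qquad B=\phi^T(\bar e'-\bar e)+\alpha\gamma(\phi^T\bar e')(\bar e^T\Delta).\tag{16}$$

By (6), $\bar e=\phi/(1-\beta)$ and $\bar e'-\bar e=\Delta$ up to errors $O(x^p\beta^{\sqrt x})$. For large $x$ we thus have $\phi^T\bar e'>0$. By A4, both terms of $B$ then have the sign of $\phi^T\Delta$, and $|B|\ge|\phi^T\Delta|/2$. Hence (16) gives $|\delta|\le(1+\gamma^{-1})x^Km$.

On the other hand,

$$c(x+1)-c(x)=\ell'-\ell+\frac{1-\alpha}\alpha(\delta-\ell)+\gamma(1-\alpha)\delta\,\bar e^T\phi(x+1).$$

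The right side has modulus at most $(1+\gamma)(1+\gamma^{-1})x^Km$, after enlarging $K$. The bound on $m$ follows from A4.

The traces used in subsequent holding steps equal $x^p(\kappa v/(1-\beta)+o(1))$. The last assertion therefore follows from (15). □

For $k\ge2$, let

$$\Lambda_k(s)=\log\sum_{j=0}^ka_je^{s(j-1)},\qquad\mathcal L_k(z)=\sup_s\{sz-\Lambda_k(s)\}.$$

**Lemma 7.** *Given $u,\varepsilon>0$, there are $k\ge2$ and a Lipschitz path $y(t)$ on a finite interval such that*

$$\int g(y(t))\,dt=u,\qquad\int\mathcal L_k(\dot y(t))\,dt\le J(u)+\varepsilon.$$

*The path increases strictly from 0 to a height $h>y_0$, possibly rests there, and then decreases strictly to 0.*

**Proof:** Define $w_k,S_k$ from $\Lambda_k$ as $w,S$ were defined from $\Lambda$. Since $\Lambda_k\uparrow\Lambda$, dominated convergence gives $S_k(q)\downarrow S(q)$. Choose $k$ with $\inf_q\{qu+S_k(q)\}\le J(u)+\varepsilon$. The function $S_k$ is continuous and tends to infinity as $q\to0$, so the infimum is attained at some $q>0$.

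Define $h$ by $qg(h)=-\min\Lambda_k$. For $y<h$, let $s^-(y)<s^+(y)$ be the roots of $\Lambda_k(s)=-qg(y)$. Put

$$f(y)=\frac1{\Lambda_k'(s^+(y))}+\frac1{|\Lambda_k'(s^-(y))|}=-w_k'(qg(y)).$$

Fatou's lemma and the minimality of $q$ give

$$u_0:=\int_0^hg(y)f(y)\,dy\le\liminf_{t\downarrow0}\frac{S_k(q)-S_k(q+t)}t\le u.$$

Let the path rise with velocity $\Lambda_k'(s^+(y))$, rest at $h$ for time $(u-u_0)/g(h)$, and fall with velocity $\Lambda_k'(s^-(y))$. The time spent moving is $\int_0^hf$. It is finite because $f$ is bounded on compact subsets of $[0,h)$ and $g$ is bounded below near $h$. By construction, $\int g(y)\,dt=u$.

While the path moves, $\mathcal L_k(\dot y)=s^\pm(y)\dot y+qg(y)$. While it rests, $\mathcal L_k(0)=qg(h)$. The total cost is therefore $S_k(q)+qu$. □

**Lemma 8.** *Given $u,\varepsilon>0$, there is $C$ such that, for small $\gamma$, every restarted process with initial parameter of norm at most $N$ satisfies*

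$$\mathcal P\Big(\max_{n\le CN}\|\theta_n\|\ge\exp(uN)\Big)\ge\exp\big(-N(J(u)+\varepsilon)\big).$$

**Proof:** Fix $\delta>0$ and apply Lemma 7 with $(u+\delta,\delta)$. Let $t_0$ be the time at which the path first reaches $y_0$. For $y_1\in(y_0,h)$, let $t_1<t_2$ be the two times at which it equals $y_1$. Choose $y_1$ so close to $y_0$ that

$$\bar t:=t_1-t_0\le\delta,\qquad\int_{t_1}^{t_2}g(y(t))\,dt>u.$$

Put $g_1=g(y_1)>0$.

We use the lower bound in Mogulskii's theorem (Dembo & Zeitouni, 1998, Theorem 5.1.2), applied to $\zeta$ conditioned on $\{\zeta\le k\}$. For any time interval $[t,t']$ of the path, it gives the following. With probability at least $\exp(-N\int_t^{t'}\mathcal L_k(\dot y)-o(N))$, for all $n\le(t'-t)N$,

$$\zeta_n\le k,\qquad\Big|\frac1N\sum_{i\le n}(\zeta_i-1)-y(t+n/N)+y(t)\Big|\le\varepsilon_\gamma.\tag{17}$$

Here $\varepsilon_\gamma$ tends to zero sufficiently slowly. We prescribe the motion of the queue in three phases. All jumps are bounded, so the errors in Lemma 2 are $o(1)$ uniformly throughout.

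*Phase 1.* Impose (17) on $[0,t_1]$. Since $y\ge0$, reflection at zero adds at most $1+\varepsilon_\gamma N$ to the walk, so $X_n/N=y(n/N)+o(1)$. Lemma 2 gives

$$\|\theta_{n+1}\|\le\big(\exp g(X_n/N)+o(1)\big)\|\theta_n\|+N^K.$$

At the end of the phase, therefore,

$$\|\theta_n\|\le\exp\big((g_1\bar t+o(1))N\big).\tag{18}$$

*Phase 2.* Follow the continuation in Lemma 6. It takes $o(N)$ steps, so (18) still holds, and now $|\ell_n|\ge N^{-K}$. Then hold for $\lceil2\bar tN\rceil$ steps. Each multiplies $|\ell_n|$ by $e^{g_1}+o(1)$, so the final value $\ell$ satisfies

$$|\ell|\ge\exp\big((2g_1\bar t-o(1))N\big).$$

Let $\theta$ be the final parameter, and let $\perp$ denote the component orthogonal to $v$. Lemma 2 gives $\gamma\|e_{n+1}^\perp\|=o(N^{-p})$. Summing the geometrically growing increments in (15) and using (18), we obtain $\|\theta^\perp\|=o(N^{-p})|\ell|$. The definition of $\ell_n$ gives $\|\theta\|\ge N^{-p}|\ell|/C$. Thus, for small $\gamma$,

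$$|v^T\theta|\ge\max\{\|\theta^\perp\|,\ \exp(g_1\bar tN)\}.\tag{19}$$

This phase ends at a stopping time, and has conditional probability at least $a^{(2\delta+o(1))N}$.

*Phase 3.* Impose (17) on $[t_1,t_2]$. Then $X_n/N\ge y_1-o(1)$. While (19) holds, the cost term of the update is $o(|v^T\theta_n|)$, and Lemma 2 gives

$$|v^T\theta_{n+1}|\ge\big(\exp g(X_n/N)-o(1)\big)|v^T\theta_n|,\qquad\|\theta_{n+1}^\perp\|\le(1+o(1))|v^T\theta_n|.$$

Since $g_1>0$, these inequalities preserve (19). At the end of the phase,

$$|v^T\theta_n|\ge\exp\Big(N\int_{t_1}^{t_2}g(y(t))\,dt-o(N)\Big)\ge\exp(uN).$$

Because $\mathcal L_k\ge0$, the strong Markov property shows that the three phases have joint probability at least

$$\exp\big(-N[J(u+\delta)+\delta+2\delta\log(1/a)+o(1)]\big).$$

The function $J$ is continuous at $u$, so a sufficiently small $\delta$ proves the lemma. □

**Proof of Theorem 2:** By Lemma 5 and Markov's inequality,

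$$\sup_n\mathcal P(\|\vartheta_n\|\ge\exp(uN))\le C\exp(-\psi(uN-\log D)).$$

For large $Q$, we have $\psi(uN-\log D)=bN(J(u)+o(1))$. Letting $b\uparrow1$ gives the upper bound.

For the lower bound, fix $u'\in(u,r)$. Lemma 5 gives $\sup_n\mathcal P(\|\theta_n\|>N)\to0$. Hence, for small $\gamma$ and all large $n$,

$$\mathcal P(X_n=0,\ \|\theta_n\|\le N)\ge\pi(0)/2.$$

On this event, run the projected and unprojected recursions from time $n$. They agree before the unprojected norm first reaches $\exp(u'N)<R$. At that time the projected norm is also at least $\exp(u'N)\ge\exp(uN)+\|\theta_*\|$. Lemma 8 therefore gives

$$\sum_{1\le j\le CN}\mathcal P(\|\vartheta_{n+j}\|\ge\exp(uN))\ge\tfrac12\pi(0)\exp\big(-N(J(u')+\varepsilon)\big).$$

The number of terms does not affect the exponential rate. Let $n\to\infty$, then $\gamma\to0$, and finally $\varepsilon\downarrow0$ and $u'\downarrow u$. □

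**Proof of Theorem 1:** *(ii)* For $u<r$, Theorem 2 gives $\mathcal E\ge\exp(N(2u-J(u)-o(1)))$. Let $u\uparrow r$.

For $u>r$ and small $\gamma$, we have $V_n\le uN$. Choose $Q$ so large that $\psi(uN)=bNJ(u)$. The convex function $2t-\psi(t)$ attains its maximum over $[0,uN]$ at an endpoint, which by (8) is $uN$. Lemma 5 gives $\mathcal E\le C\exp(N(2u-bJ(u)))$. Let $b\uparrow1$ and $u\downarrow r$. The limit is positive by (8).

*(i)* By (8), there are $u>r$, $m>2$ and $b<1$ with $mu\le bJ(u)$. Take $Q$ with $bQ\ge m\max\{1,u\}$. Concavity of $J$ gives $\psi(t)\ge mt$ on $[0,uN]$. Since $V_n\le uN$, Lemma 5 yields

$$\sup_nE\|\vartheta_n\|^m\le C.\tag{20}$$

Write $\|\cdot\|_k$ for the $L^k$ norm, and fix $m'\in(2,m)$. Hölder's inequality gives $\|\vartheta_n'-\vartheta_{n-1}\|_{m'}\le C\gamma$.

The projection residual $\varrho_n=\vartheta_n-\vartheta'_n$ vanishes unless $\|\theta_n\|=R$. By (20), that event has probability at most $CR^{-m}$, which is smaller than every power of $\gamma$. So (5) gives $\|\varrho_n\|_2\le C\gamma^2$.

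Put $\Psi=I+\gamma A_*$ and $\chi_n=\hat A_n\vartheta_n+\hat\xi_n$. By (3), $\|\Psi\|\le1-\eta\gamma/2$ for small $\gamma$. Lemma 1 gives

$$\begin{aligned}\vartheta_n={}&\Psi^n\vartheta_0+\gamma\sum_{k=1}^n\Psi^{n-k}\mu_k+\gamma\sum_{k=1}^n\Psi^{n-k}M_k\vartheta_{k-1}\\&+\sum_{k=1}^n\Psi^{n-k}\big\{\gamma(\chi_{k-1}-\chi_k)+\gamma\hat A_k(\vartheta_k-\vartheta_{k-1})+\varrho_k\big\}.\end{aligned}$$

The last sum is $O(\gamma)$ in $L^2$, uniformly in $n$. For the terms containing $\chi$, this follows by summation by parts and $\|\chi_k\|_2\le C$. The other terms in braces are $O(\gamma^2)$ in $L^2$.

Let $\omega=\limsup_n\|\vartheta_n\|_{m'}$, which is bounded by (20). By orthogonality of martingale differences, the first two sums have limiting $L^2$ norms at most $C\gamma^{1/2}$ and $C\gamma^{1/2}\omega$. Thus $\limsup_n\|\vartheta_n\|_2\le C\gamma^{1/2}$. Interpolation with (20) now gives $\omega\to0$, so the second sum contributes $o(\gamma^{1/2})$.

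Finally, as $n\to\infty$, the squared $L^2$ norm of the first sum converges to

$$\gamma^2\sum_{j\ge0}\operatorname{tr}\big(\Psi^j\Gamma(\Psi^T)^j\big)=\gamma\operatorname{tr}\Sigma+o(\gamma).\qquad\square$$

**Proof of Theorem 3:** Consider an unprojected restarted process. Move the queue to $x$ in $x$ unit steps, follow Lemma 6, and then hold until time $n\ge3x$. For large $x$ there are at least $x$ final holding steps, each multiplying $|\ell_n|$ by at least $x^p$. Hence, whatever the initial parameter,

$$\mathcal P\big(\|\theta_n\|\ge x^{px/2}\big)\ge a^n.$$

If $R=\infty$, take $x=\lfloor n/3\rfloor$. Then $E\|\theta_n\|^m\ge a^nx^{mpx/2}\to\infty$.

For large finite $R$, take $x=\lceil4\log R/(p\log\log R)\rceil$, so that $x^{px/2}\ge R$. From each empty epoch, the projected parameter reaches the boundary within $3x$ steps with probability at least $a^{3x}$. As in the proof of Theorem 2,

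$$\mathcal E(\gamma,R)\ge(R-\|\theta_*\|)^2\,\frac{\pi(0)a^{3x}}{3x}\ge R^{\,2-C_\gamma/\log\log R}.\qquad\square$$

## 5. Special case

For exponential service times, the integrand in (4) is elementary.

**Corollary 1.** *For the M/M/1 queue with load $\rho\in(0,1)$, under A2–A4, Theorems 1 and 2 hold with*

$$S(q)=y_0\log\frac1\rho+2\int_{y_0}^{h(q)}\operatorname{arcosh}\Big(\frac{1+\rho}{2\sqrt\rho}\,(y^{2p}-1)^{-q/2}\Big)dy,$$

*where $h(q)=(1+e^{\Lambda_*/q})^{1/(2p)}$ and $\Lambda_*=\log\big((1+\rho)^2/(4\rho)\big)$.*

**Proof:** Here $Et^\zeta=(1+\rho-\rho t)^{-1}$. With $t=e^s$, the inequality $\Lambda(s)\le-z$ becomes $\rho t^2-(1+\rho)t+e^z\le0$. The roots are real exactly when $z\le\Lambda_*$, and the logarithm of their ratio is

$$w(z)=2\operatorname{arcosh}\exp\big((\Lambda_*-z)/2\big).$$

In particular, $w(0)=\log(1/\rho)$. Substitute in (4). □

## 6. Examples

A natural guess for the transition balances $R^2$ against the probability that the queue exceeds $y_0N$. This suggests the exponent $y_0w(0)/2$. The true exponent is always strictly larger, because $S(q)\ge y_0w(0)$ and $S(q)\to\infty$ as $q\to0$. The following M/M/1 examples show that the guess can be nearly right or far off.

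### 6.1. Heavy traffic

Since $y_0w(0)\le S(q)\le h(q)w(0)$,

$$\frac{y_0}2\log\frac1\rho<r_*\le\frac{h(q)}{2-q}\log\frac1\rho,\qquad0<q<2.\tag{21}$$

Taking $q=\sqrt{\Lambda_*}$ gives $r_*\sim2^{1/(2p)-1}(1-\rho)$ as $\rho\uparrow1$.

For instance, let $\phi(x)=(1,x,x^2)^T$, $c(x)=x$ and $\rho=0.9$. Then (21) with $q=0.03$ gives $0.062<r_*<0.065$. The quantity $\exp(r_*N)$ reaches the double-precision range $2^{1024}$ only if $\gamma(1-\alpha)/(1-\beta)<10^{-16}$. This comparison ignores subexponential factors, but it indicates that machine range is a poor substitute for a deliberately chosen radius.

### 6.2. Light traffic

Let $\rho<1/(4e)$. For $y\le\exp((\Lambda_*-1)/(4p))$ we have $2g(y)\le\Lambda_*-1$, and hence $w(2g(y))\ge2\operatorname{arcosh}\sqrt e>2$. Therefore

$$r_*\ge S(2)/2\ge(4e\rho)^{-1/(4p)}.$$

The critical exponent grows at least as a power of $1/\rho$, whereas the guess grows logarithmically. A lightly loaded queue must rise far above the instability level before the growth of the parameter outweighs the cost of keeping it there.

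## 7. Conclusion

For constant step-size temporal-difference learning on an M/G/1 queue, the projection radius has a critical exponent $r_*$, given by (4). Below it, the classical linear formula for the mean-square error holds. Above it, rare busy periods carry the parameter to the scale of the boundary, and the error is $\exp(N(2r-J(r)+o(1)))$. The boundary case $r=r_*$ requires estimates finer than logarithmic ones and is not decided here.
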